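# Logarithmic-Space Approximation Algorithms for Almost Satisfiable Maximum Cut and Unique Games Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give deterministic algorithms that use very little memory for the maximum cut problem (MAX CUT) on graphs with a large cut. Suppose that some cut contains a $1-\epsilon$ fraction of the weight, and let $n$ be the input length. For each fixed $\delta>0$, one algorithm using $O(\log n)$ space finds a cut containing a $1-O(\epsilon^{1/2-\delta})$ fraction. It is not told $\epsilon$, and its space bound does not depend on $\epsilon$. The guarantee improves to $1-O(\sqrt\epsilon)$ when $\epsilon\ge n^{-1/\log\log n}$, and for every $\epsilon$ if $O(\log n\log\log n)$ space is allowed. Up to the constant, this is the guarantee that Goemans and Williamson obtained for large cuts in polynomial time. The case $\epsilon=0$ is equivalent to Reingold's theorem on undirected connectivity. The same bounds hold for unique games with a fixed number of labels.

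## Introduction

An instance of MAX CUT is an undirected graph with non-negative edge weights. The task is to split the vertices into two sets so that as much weight as possible joins one set to the other. We study instances in which some cut misses only a small fraction $\epsilon$ of the weight. Goemans and Williamson [10] showed that rounding a semidefinite relaxation then gives a cut that misses a fraction $O(\sqrt\epsilon)$.

An algorithm whose loss tends to zero with $\epsilon$, uniformly in the size of the instance, is called *robust*. The systematic study of such algorithms began with Zwick [25]. Barto and Kozik [4] determined which constraint satisfaction problems have one that runs in polynomial time, assuming $P\ne NP$. For unique games with $q$ labels, Charikar, Makarychev and Makarychev [7] obtained loss $O(\sqrt{\epsilon\log q})$.

When $\epsilon=0$, much less than polynomial time is needed. Recognizing bipartite graphs is equivalent to deciding undirected connectivity [13], which Reingold [21] placed in logarithmic space. His algorithm follows paths, and a single bad edge can spoil the sign propagated along a path. The robust algorithms tolerate bad edges, but they solve a convex program to an accuracy that depends on $\epsilon$. Logarithmic-space approximation algorithms are known for several problems; see Biswas and Raman [6] for satisfiability. We know of no earlier one for MAX CUT that is robust.

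We show that robustness and logarithmic space can be had together. For every fixed $\delta>0$, our algorithm uses $O(\log n)$ space and has loss

$$O(\epsilon^{1/2-\delta})\ \text{ for all }\epsilon,\qquad\qquad O(\sqrt\epsilon)\ \text{ for }\epsilon\ge n^{-1/\log\log n}.$$

With $O(\log n\log\log n)$ space the loss is $O(\sqrt\epsilon)$ for all $\epsilon$. It is enough that the semidefinite relaxation have value $1-\epsilon$. The same bounds hold for unique games with a fixed number of labels, where $\epsilon$ is the loss of a best labeling. The results fall short of [10] in two respects: we do not match its constant, and in $O(\log n)$ space we do not reach the exponent $\frac12$ for the whole range of $\epsilon$.

The closest earlier work is of two kinds. Trevisan [24] obtains loss $O(\sqrt\epsilon)$ by rounding an eigenvector, removing the vertices it decides, and recursing. Murtagh, Reingold, Sidford and Vadhan [16] solve Laplacian systems in $O(\log n\log\log n)$ space, by combining derandomized squaring [23] with the method of Peng and Spielman [20]. These results do not combine directly. An eigenvector may decide very few vertices, so the recursion can be deep, and we can afford to compose only a constant number of logarithmic-space computations.

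Two ideas remove this obstacle. The first is an iteration that alternately smooths a family of vectors, multiplies it by a large factor, and damps it at the vertices where it has become long. Increasing vertex penalties are familiar from primal-dual methods [3, 18]. Here they yield a decreasing sequence of positive semidefinite matrices, which forces almost every vertex to receive a long vector after few steps. The iteration is so short that it unfolds into an arithmetic formula of logarithmic depth. It solves the relaxation only to within a small power of $1/\epsilon$.

The second idea recovers this loss. We solve the relaxation crudely, and independently, at every level of Reingold's sequence of graphs, and we concatenate the solutions with geometric weights.

Section 1 states the algorithm and Section 2 analyzes it. The relaxation is solved in Section 3, and the quality of the guarantee is discussed in Section 4. Section 5 treats forced pairs and unique games, and Section 6 lists open problems.

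## 1 The Algorithm for MAX CUT

It is convenient to work with signed graphs. An *instance* $I$ has a vertex set $V$ and $m$ edges $e=(i,j)$, with loops and parallel edges allowed. The edges have signs $s_e\in\{-1,1\}$ and non-negative rational weights $w_e$ summing to 1. An assignment $y\in\{-1,1\}^V$ *violates* $e$ if $y_i\ne s_ey_j$. MAX CUT is the case in which every sign is $-1$. For $B\subseteq V$, let $w(B)$ be the weight of the edges that meet $B$.

A *field* $x$ assigns a vector $x_i$ to each vertex. Its *energy* is

$$E_I(x)=\frac12\sum_{e=(i,j)}w_e\,|x_i-s_ex_j|^2 .$$

We write $(x,x')$ for the field obtained by concatenating vectors. Energies add under concatenation.

A *witness* is a field of unit vectors. An assignment that violates weight $\epsilon$ is a witness of energy $2\epsilon$. For MAX CUT, the least energy of a witness is $2(1-Z_P^*)$, where $Z_P^*$ is the value of the relaxation in [10].

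The *size* of a vector $a$ is $\psi(a)=|a|$, and a field is *separating* if $\psi(x_i)\ge1$ for all $i$. We give size its own symbol because it will change in Section 5. Its relevant properties are these:

- $|\psi(a)-\psi(a')|\le|a-sa'|$ for every sign $s$;
- $\psi(ca)=c\,\psi(a)$ for $c\ge0$, and appending coordinates does not decrease $\psi$;
- $\psi^2$ is rational on rational vectors, and there is a fixed $o$ with $\psi(o)=1$, here $o=1$.

As usual, the input is read-only and the output is write-only. A constant number of logarithmic-space maps can be composed in logarithmic space. Iterated sums, iterated products and comparisons of rationals also take logarithmic space [8, 11]. All fields that we compute are rational and exact.

**Theorem 1.1** There is a deterministic algorithm that takes an instance $I$ of length $n$, an integer $\ell\ge1$ and a unit fraction $\lambda\le\frac14$, and outputs an assignment using space $O(\log n+\ell\log\frac1\lambda)$. If $I$ has a witness of energy at most $\epsilon=2^{-\ell}$, the assignment violates weight $O(\epsilon^{1/2-\lambda})$. The implied constants are absolute.

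Let $\gamma_k=2^k\epsilon$, and let $c_k$ be the least power of two that is at least $\gamma_k^{1/4}$. The algorithm is the following.

1. Construct instances $G_0,\ldots,G_\ell$ such that $G_k$ has a witness of energy at most $\gamma_k$.
2. Find a separating field $g_0$ on $I$ of energy $O(\epsilon^{3/4})$. For $1\le k\le\ell$, find a separating field $f_k$ on $G_k$ of energy $O(\gamma_k^{3/4})$, and carry it back to a field $g_k$ on $V$.
3. Round the field $x=(c_0g_0,\ldots,c_\ell g_\ell)$.

Before giving the details, we deduce the bounds stated in the introduction.

**Corollary 1.2** Suppose that $I$ has a witness of energy at most $\epsilon\le1$, where $\epsilon$ is not given.

(i) For each fixed $\delta>0$, space $O(\log n)$ suffices to find an assignment that violates weight $O(\epsilon^{1/2-\delta})$, and weight $O(\sqrt\epsilon)$ if $\epsilon\ge n^{-1/\log\log n}$.

(ii) Space $O(\log n\log\log n)$ suffices to find one that violates weight $O(\sqrt\epsilon)$.

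**Proof:** We make several runs, reusing space, and output the best assignment. If $\epsilon>\frac12$, any assignment will do. If $n^{-6}<\epsilon\le\frac12$, some $\ell\le6\log n$ satisfies $\epsilon\le2^{-\ell}<2\epsilon$.

For (i), try every $\ell\le6\log n$ with a fixed $\lambda\le\delta$, and every $\ell\le\log n/\log\log n$ with $\lambda=1/(\ell+4)$. In the latter runs $2^{\ell\lambda}\le2$ and $\ell\log\frac1\lambda=O(\log n)$. For (ii), try every $\ell\le6\log n$ with $\lambda=1/(\ell+4)$.

It remains to treat $\epsilon\le n^{-6}$. On an edge of weight greater than $m^2\epsilon$, the witness $v$ has $|v_i-s_ev_j|<\sqrt2/m$. A cycle of such edges with sign product $-1$ would give $2=|v_i+v_i|<\sqrt2$. These edges can therefore all be satisfied, and the others weigh at most $m^3\epsilon\le\sqrt\epsilon$. So we also try each weight threshold, and satisfy all edges above it when possible. This is done by applying [21] to the graph whose vertices are the pairs (vertex, value). ■

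## 2 Analysis of the Algorithm

Step 2 uses Theorem 3.1 below, which we assume in this section. The field of Step 3 has low energy and is rarely short.

**Theorem 2.1** $\ E_I(x)=O(\epsilon^{1-2\lambda})$ and $\sum_{e=(i,j)}w_e\,\psi(x_i)^{-2}=O(1)$.

These are the two quantities that control the rounding.

**Lemma 2.2** Given a field $x$ with $\psi(x_i)>0$ for all $i$, and an integer $L$ in unary, one can find in logarithmic space an assignment that violates weight

$$O\Big(\sum_{e=(i,j)}w_e\frac{|x_i-s_ex_j|}{\psi(x_i)}+\frac1L\Big).$$

The guarantee of Theorem 1.1 follows by taking $L=1/\epsilon$ and applying the Cauchy–Schwarz inequality.

### 2.1 The instances $G_k$

A *$d$-regular instance* on a set $\Omega$ is given by an involution $\mathrm{Rot}$ of $\Omega\times[d]$ and by signs $s(u,a)$ with $s(\mathrm{Rot}(u,a))=s(u,a)^{-1}$. If $\mathrm{Rot}(u,a)=(u',a')$, then $(u,a)$ is an edge from $u$ to $u'$ of weight $1/(d|\Omega|)$. Inner products and norms $\|\cdot\|$ of fields are averaged over $\Omega$. The operator

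$$(Af)(u)=\frac1d\sum_a s(u,a)f(u')$$

is a symmetric contraction, and the energy of $f$ is $\langle f,(I-A)f\rangle$. In operator expressions, $I$ denotes the identity.

We use the zig-zag product [22] in the following form.

**Lemma 2.3** Let $J$ be an orthogonal projection and $R$ a symmetric orthogonal operator. Let $H$ be symmetric, with $HJ=J$ and $\|H-J\|\le\kappa$, where $0<\kappa<1$. If $g=Jf$ and $h=f-g$, then

$$\langle f,(I-HRH)f\rangle\ \ge\ (1-\kappa)\langle g,(I-R)g\rangle+(1-\kappa)^2\|h\|^2 .$$

If $h=0$, the left side equals $\langle g,(I-R)g\rangle$.

**Proof:** Put $\nu(z)^2=\langle z,(I-R)z\rangle$. Then $\nu$ is a seminorm and $\nu(z)^2\le2\|z\|^2$. The left side equals $\|h\|^2-\|Hh\|^2+\nu(g+Hh)^2$. Moreover,

$$\nu(g+Hh)^2\ge(1-\kappa)\nu(g)^2-(\kappa^{-1}-1)\nu(Hh)^2 .$$

Now use $\|Hh\|\le\kappa\|h\|$ and $1-\kappa^2-2(\kappa-\kappa^2)=(1-\kappa)^2$. ■

The instance $G_0$ is obtained by replacing vertices with expanders, as in [19]. Let $M=2(m+|V|)/\epsilon$, and replace each edge $e$ by $\lceil Mw_e\rceil$ copies. The *cloud* of a vertex consists of the ends of copies at that vertex, padded with dummy points to the next positive perfect square. Let $\Omega_0$ be the union of the clouds. Then $2M\le|\Omega_0|\le17M$.

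Let $R$ exchange the two ends of each copy, multiplying by its sign, and fix the dummy points. Let $J$ average over each cloud. Let $H$ act on each cloud as the random walk on the 8-regular Margulis graph, so that $\|H-J\|\le5\sqrt2/8<0.9$ [12, Section 8]. We take $G_0$ to be the 128-regular instance with operator $A_0=\frac12(I+HRH)$.

We identify a field $g$ on $V$ with the corresponding field on $\Omega_0$ that is constant on clouds. For such a field,

$$\langle g,(I-R)g\rangle=\frac1{|\Omega_0|}\sum_e\lceil Mw_e\rceil\,|g_i-s_eg_j|^2. \tag{1}$$

The remaining instances follow Reingold [21]. Let $\beta$ be the least positive integer with $8\beta/2^\beta\le\lambda$, and let $d=16^\beta$. Make $G_0$ $d$-regular by repeating labels. Identify $[d]^2$ with $\mathbb F_2^{8\beta}$. By [2], there is an explicit list of $4^\beta$ vectors $z_c$ in this group whose Cayley graph has all nontrivial normalized eigenvalues at most $\lambda$ in absolute value.

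Let $\Omega_{j+1}=\Omega_j\times[d]^2$, and regard a label in $[d]$ as a pair $(c,c')\in[4^\beta]^2$. The map $\mathrm{Rot}_{j+1}$ acts on $((u,a,b),(c,c'))$ as follows.

1. Add $z_c$ to $(a,b)$.
2. Apply $\mathrm{Rot}_j$ to $(u,a)$, then to $(u,b)$, and exchange $a$ with $b$.
3. Add $z_{c'}$ to $(a,b)$, and exchange $c$ with $c'$.

The sign is the product of the two signs met, in order. Step 2 is an involution, and hence so is $\mathrm{Rot}_{j+1}$. This defines $G_{j+1}$.

Let $A_j$ and $E_j$ be the operator and the energy of $G_j$. We identify fields on $\Omega_j$ with fields on $\Omega_{j+1}$ that do not depend on $(a,b)$. For $f$ on $\Omega_{j+1}$, let $\bar f$ be its average over $(a,b)$, and put

$$P_jf=\tfrac12(I+A_j)\bar f .$$

Given $k$, write $P=P_0P_1\cdots P_{k-1}$. Products of this kind occur in [16, 20]. Both $P$ and its adjoint $P^*$ are contractions, and each of their values is a convex combination of signed values of the argument. Finally, let

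$$\theta=\frac1{2(1-\lambda)}\le\min\{\tfrac23,\ 2^{2\lambda-1}\}.$$

**Lemma 2.4**

(a) If a witness $v$ has $E_I(v)\le\epsilon$, then $E_k(v)\le2^k\epsilon$.

(b) Every field $f$ on $\Omega_k$ satisfies $E_0(Pf)\le\theta^kE_k(f)$ and $\|Pf-f\|\le8\sqrt{E_k(f)}$.

(c) The instances $G_0,\ldots,G_\ell$ can be written out in space $O(\log n+\ell\log\frac1\lambda)$.

**Proof:** We have $A_{j+1}=HRH$, where $H$ is now the Cayley walk and $R$ is the signed involution of Step 2. A field $g$ on $\Omega_j$ satisfies $\langle g,Rg\rangle=\langle g,A_j^2g\rangle$.

(a) By (1), $E_0(v)\le\frac12E_I(v)+m/M\le\epsilon$. Also $E_{j+1}(v)=\langle v,(I-A_j^2)v\rangle\le2E_j(v)$.

(b) Let $f$ be a field on $\Omega_{j+1}$, and let $h=f-\bar f$. Since $\langle\bar f,R\bar f\rangle\ge0$,

$$\langle f,A_{j+1}f\rangle\ge-2\lambda\|\bar f\|\,\|h\|-\lambda^2\|h\|^2\ge-\tfrac12\|f\|^2 .$$

As $A_0\succeq0$, every $A_j$ has its eigenvalues in $[-\frac12,1]$. On this interval,

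$$\tfrac14(1+t)^2(1-t)\le\tfrac12(1-t^2),\qquad\tfrac14(1-t)^2\le\tfrac34(1-t^2).$$

Lemma 2.3 gives $E_{j+1}(f)\ge(1-\lambda)\langle\bar f,(I-A_j^2)\bar f\rangle+(1-\lambda)^2\|h\|^2$. Therefore

$$E_j(P_jf)\le\theta E_{j+1}(f),\qquad\|P_jf-f\|^2=\|P_jf-\bar f\|^2+\|h\|^2\le2E_{j+1}(f).$$

Iterating proves (b), because $\sqrt2\sum_{j\ge0}(2/3)^{j/2}<8$.

(c) A point of $\Omega_\ell$ has $O(\log n+\ell\beta)$ bits, and $\beta=O(\log\frac1\lambda)$. As in [21], the three steps act in place on one such string. Each level of the recursion stores $O(1)$ bits, which record its current step and the label register it was called on. One further register accumulates the sign. ■

To *carry back* a field $f$ on $\Omega_k$ means to form the cloud averages $g$ of $Pf$.

**Lemma 2.5** Let $g$ be carried back from a separating field $f$ on $\Omega_k$, and let $B=\{i:\psi(g_i)<\frac12\}$. Then

$$E_I(g)=O(\theta^kE_k(f)),\qquad w(B)=O(E_k(f)),\qquad\max_i|g_i|\le\max_u|f(u)|.$$

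**Proof:** Lemma 2.3, applied to $G_0$ with $\kappa=0.9$, gives

$$\langle g,(I-R)g\rangle\le20E_0(Pf),\qquad\|Pf-g\|^2\le200E_0(Pf).$$

The first claim follows from (1) and Lemma 2.4(b). We also obtain $\|f-g\|^2=O(E_k(f))$.

At every point of $\Omega_k$ lying over $B$ we have $|f-g|>\frac12$. So the clouds of $B$ form a fraction $O(E_k(f))$ of $\Omega_0$. They contain at least $Mw(B)$ points, and $|\Omega_0|\le17M$, which proves the second claim. The third follows from convexity. ■

### 2.2 Combining the levels

**Proof of Theorem 2.1:** Let $B_k=\{i:\psi((g_k)_i)<\frac12\}$, so that $B_0$ is empty. Since $\theta^k\le\epsilon^{1-2\lambda}/\gamma_k$, Lemma 2.5 and the choice of $g_0$ give

$$E_I(g_k)=O(\epsilon^{1-2\lambda}\gamma_k^{-1/4}),\qquad w(B_k)=O(\gamma_k^{3/4}).$$

The $\gamma_k$ increase geometrically to $\gamma_\ell=1$. Hence

$$E_I(x)=\sum_kc_k^2E_I(g_k)=O\Big(\epsilon^{1-2\lambda}\sum_k\gamma_k^{1/4}\Big)=O(\epsilon^{1-2\lambda}).$$

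For a vertex $i$, let $k$ be the largest index with $i\notin B_k$. Then $\psi(x_i)^{-2}\le4\gamma_k^{-1/2}$, and either $k=\ell$ or $i\in B_{k+1}$. It follows that

$$\sum_{e=(i,j)}w_e\,\psi(x_i)^{-2}\le4+4\sum_{k<\ell}\gamma_k^{-1/2}w(B_{k+1})=O(1).\qquad■$$

For the space bound of Theorem 1.1, observe that each step is a logarithmic-space map of the tables in Lemma 2.4(c). In particular, a value of $Pf_k$ is a sum over $d^{O(k)}$ paths. The fields $g_k$ do not depend on one another, so only a constant number of maps are ever composed.

### 2.3 Rounding

The random hyperplane of [10] can be derandomized in parallel; see [9]. We need a seed of logarithmic length that works even for polynomially small angles. We therefore use thresholds, as in [24].

**Proof of Lemma 2.2:** Let $r$ be a vector of 4-wise independent random signs, generated from a seed of logarithmic and even length. For a unit vector $u$ we have $\mathbb E(r\cdot u)^2=1$ and $\mathbb E(r\cdot u)^4\le3$. The Paley–Zygmund inequality gives $\Pr[|r\cdot u|\ge\frac12]\ge\frac3{16}$.

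Generate $r_1,\ldots,r_{t_0}$ by a stationary random walk on the seeds, where $t_0$ is a large multiple of $\log(2L)$. Use a constant-degree expander whose nontrivial normalized eigenvalues are at most $\frac1{16}$ in absolute value. The first $t$ points of the walk lie in a given set of density $p$ with probability at most $(p+\frac1{16})^{t-1}$ [12, Section 3]. Independently, choose $\tau$ uniformly from $\{\frac1{2L},\frac2{2L},\ldots,\frac12\}$.

Put $u_i=x_i/|x_i|$. Vertex $i$ takes the sign of $r_t\cdot u_i$ at the first $t$ with $|r_t\cdot u_i|\ge\tau$. If there is no such $t$, it takes the value 1. These tests are rational after squaring.

Fix an edge $e=(i,j)$, and let $z=u_i-s_eu_j$, so that $|z|\le2|x_i-s_ex_j|/|x_i|$. Let $\mathcal N_t$ be the event that $|r_{t'}\cdot u_i|<\frac12$ for all $t'\le t$. This event does not involve $\tau$, and $\Pr[\mathcal N_t]\le(7/8)^{t-1}$.

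Suppose that $e$ is violated and $\mathcal N_{t_0}$ fails. Let $t$ be the first time at which either endpoint takes a value. Then $\mathcal N_{t-1}$ holds, and $\tau$ or $-\tau$ lies between $r_t\cdot u_i$ and $s_er_t\cdot u_j$. Given the walk, the latter event has probability at most $4|r_t\cdot z|+2/L$. By Cauchy–Schwarz, $e$ is violated with probability at most

$$\Pr[\mathcal N_{t_0}]+\sum_{t\ge1}\sqrt{\Pr[\mathcal N_{t-1}]}\,\Big(4|z|+\frac2L\Big)=O\Big(|z|+\frac1L\Big).$$

The experiment uses logarithmically many random bits. We try all outcomes and keep the best. ■

## 3 Solving the Relaxation

**Theorem 3.1** Fix $0<\delta\le1$. Given an instance of length $n$ and a power of two $\epsilon\le1$, one can compute a separating field in space $O(\log(n/\epsilon))$. If the instance has a witness of energy at most $\epsilon$, the field has energy $O(\epsilon^{1-\delta})$.

Step 2 of the algorithm uses $\delta=\frac14$. In this section the implied constants may depend on $\delta$, and $\lambda$ is a fixed unit fraction at most $\delta/4$, unrelated to the parameter of Theorem 1.1.

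### 3.1 Covering almost every vertex

Let $\Lambda\ge2$ and $\eta\le1/\Lambda$ be powers of two. Suppose that $I$ has a witness $v$ of energy at most $\eta$. Carry out the construction of Section 2.1 with $\eta$ in place of $\epsilon$, up to the level $k$ with $2^k\eta=1/\Lambda$.

Let $N=|\Omega_0|$ and $S=PP^*$. This is a symmetric $N\times N$ matrix with $0\preceq S\preceq I$. We regard a field on $\Omega_0$ as a matrix with one row for each point. Start with the identity matrix $Y_0$ and with $y_0=0$. For $t=1,\ldots,T$, where $T=1+\lceil\log_\Lambda N\rceil$, set

$$F_t=\Lambda^2SY_{t-1},\qquad y_t(u)=y_{t-1}(u)+|F_t(u)|^2,\qquad Y_t=D_tF_t. \tag{2}$$

Here $D_t$ is the diagonal matrix with entries $1/(1+y_t(u))$.

**Lemma 3.2** The field $x=(F_1,\ldots,F_T)$ satisfies

$$\max_u|x(u)|^2=O(\Lambda^4),\qquad E_0(x)=O(\Lambda^5\eta^{1-2\lambda}).$$

Moreover, $\psi(x(u))<2$ for at most a fraction $810/\Lambda$ of the points $u$.

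The last assertion rests on the following fact about matrices that need not commute.

**Lemma 3.3** If $K_0\succeq K_1\succeq\cdots\succeq K_T\succeq0$, then $\|K_T\cdots K_1K_0\|_{op}\ge\|K_T\|_{op}^{T+1}$.

**Proof:** Let $\mu=\|K_T\|_{op}$, and assume that $\mu>0$. Suppose that $z\ne0$ and $z^{\top}K_tz\ge\mu|z|^2$. Then $z'=K_tz$ has $|z'|\ge\mu|z|$.

By Cauchy–Schwarz, the numbers $m_j=z^{\top}K_t^jz$ satisfy $m_3/m_2\ge m_2/m_1\ge m_1/m_0\ge\mu$. So for $t\ge1$,

$$z'^{\top}K_{t-1}z'\ge z'^{\top}K_tz'\ge\mu|z'|^2 .$$

Starting from a top eigenvector $z$ of $K_T$, induction gives $|K_0K_1\cdots K_Tz|\ge\mu^{T+1}|z|$. Now transpose. ■

**Proof of Lemma 3.2:** At each point $u$,

$$\sum_{t=1}^T|Y_t(u)|^2=\sum_{t=1}^T\frac{y_t-y_{t-1}}{(1+y_t)^2}\le\sum_{t=1}^T\Big(\frac1{1+y_{t-1}}-\frac1{1+y_t}\Big)\le1, \tag{3}$$

and $|Y_0(u)|=1$. Since $S$ forms convex combinations of signed values, $|x(u)|^2\le2\Lambda^4$.

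Lemma 2.4(b) gives $E_0(SY)\le\theta^kE_k(P^*Y)\le2\theta^k\|Y\|^2$ for every field $Y$. Hence $E_0(x)\le4\Lambda^4\theta^k$, and $\theta^k\le\Lambda\eta^{1-2\lambda}$.

Now let $D_0=I$ and $K_t=S^{1/2}D_tS^{1/2}$. These matrices decrease, and

$$S^{1/2}Y_TS^{1/2}=\Lambda^{2T}K_T\cdots K_1K_0 .$$

By (3), $\|Y_T\|_{op}\le\sqrt N\le\Lambda^{T-1}$. Lemma 3.3 therefore yields $\|K_T\|_{op}\le1/\Lambda$. Writing $D=D_T$, we conclude that $D^{1/2}SD^{1/2}\preceq I/\Lambda$.

Let $p=\langle v,Dv\rangle$. The last inequality gives $\|P^*Dv\|^2\le p/\Lambda$. On the other hand, $\|v\|=1$ and $\|Dv\|^2\le p$. Viewing $v$ as a field on $\Omega_k$, Lemma 2.4 gives $\|Pv-v\|\le8/\sqrt\Lambda$. Hence

$$\sqrt{p/\Lambda}\ \ge\ \langle P^*Dv,v\rangle=\langle Dv,Pv\rangle\ \ge\ p-8\sqrt{p/\Lambda}.$$

So $p\le81/\Lambda$. But $p$ is the average of $1/(1+|x(u)|^2)$, which exceeds $\frac1{10}$ whenever $\psi(x(u))<2$. Markov's inequality completes the proof. ■

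### 3.2 Evaluating the iteration

**Lemma 3.4** The field $x$ of Lemma 3.2 can be computed exactly in space $O(\log(n/\eta)+(k+1)T)$.

**Proof:** Computing $|F_t(u)|^2$ as a sum over coordinates would cost $\log N$ at each step. We work with the Gram matrices $\Gamma_t=Y_tY_t^{\top}$ instead. They satisfy

$$\Gamma_0=I,\qquad C_t=\Lambda^4S\Gamma_{t-1}S,\qquad y_t(u)=y_{t-1}(u)+C_t(u,u),\qquad\Gamma_t=D_tC_tD_t .$$

The matrix $S$ is a product of the $2k$ rectangular matrices $P_j$ and $P_j^*$. Each has a bounded number of non-zero entries per row, since $d$ is constant. If $Q$ is such a matrix, an entry of $Q\Gamma Q^{\top}$ involves a bounded number of entries of $\Gamma$.

Thus each entry of $y_t$ and $\Gamma_t$ is given by a formula of fan-in two and depth $O(k+1)$ in the entries at time $t-1$. By (2), so is each entry of $F_t$ and $Y_t$. Unfolding, each entry of $x$ is given by a formula over $+,\times,\div$ of depth $O((k+1)T)$, with constants of $O(\log(n/\eta))$ bits. No divisor is zero. The label of a node can be found from its path to the root by consulting the tables of Lemma 2.4(c).

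Replace each node by a numerator and a denominator. This removes divisions and at most doubles the depth. The resulting integer formula is evaluated modulo a prime by the method of Ben-Or and Cleve [5], which uses three registers. The instruction $R_1\leftarrow R_1\pm\Phi R_2$ is executed recursively for each subformula $\Phi$. A sum takes two calls. A product $\Phi=\Phi'\Phi''$ takes the four calls

$$R_1\leftarrow R_1\mp\Phi'R_3,\quad R_3\leftarrow R_3+\Phi''R_2,\quad R_1\leftarrow R_1\pm\Phi'R_3,\quad R_3\leftarrow R_3-\Phi''R_2 .$$

Each level of the recursion stores $O(1)$ bits.

Let $b$ denote the claimed space bound. The value of the formula has $2^{O(b)}$ bits, so it is determined by its residues modulo primes of $O(b)$ bits. Conversion from residues to binary takes logarithmic space [8, 11], which here is $O(b)$. ■

### 3.3 Covering the remaining vertices

We now recurse as in [24]. Cutting out the uncovered vertices would cost a square root, so we reweight the edges smoothly instead.

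**Proof of Theorem 3.1:** For $\epsilon=1$ the constant field $o$ suffices. Otherwise, let $\Lambda\ge2$ be the least power of two that is at least $\epsilon^{-\delta/18}$. Then $\Lambda^9\epsilon^{-2\lambda}=O(\epsilon^{-\delta})$. We prove the following by induction on $r$, with constants depending on $r$.

*Given a power of two $\eta\ge\epsilon$ and an instance with a witness of energy at most $\eta$, one can compute in space $O(\log(n/\epsilon))$ a separating field with squared norms $O(\Lambda^4)$ and energy $O(\epsilon^{-\delta}\eta+\Lambda^{-r})$.*

The theorem is the case $\eta=\epsilon$ and $r=\lceil18/\delta\rceil$.

If $r=0$ or $\eta>1/\Lambda$, output the constant field $o$. Otherwise compute the field $x$ of Lemma 3.2. Since

$$k\le\log\frac1\epsilon\le\frac{18}\delta\log\Lambda\qquad\text{and}\qquad T\le2+\frac{\log N}{\log\Lambda},$$

we have $(k+1)T=O(\log(n/\epsilon))$. By Lemma 3.4, the computation fits in the allowed space.

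Let $\phi(u)$ be $(4-\psi(x(u))^2)/3$, truncated to $[0,1]$. Then $\phi=1$ where $\psi\le1$, and $\phi=0$ where $\psi\ge2$. On an edge $(u,u')$ of sign $s$,

$$|\phi(u)-\phi(u')|\le\tfrac43|x(u)-sx(u')| .$$

Put $\rho=810/\Lambda$. Form an instance $I'$ from $G_0$ by multiplying the weight of each edge by $\min\{\phi(u),\phi(u')\}^2/\rho$. By Lemma 3.2 the total weight is at most 1, and we add a positive loop to make it exactly 1. (If it exceeds 1, the promised witness does not exist, and we output the constant field.)

The witness has energy at most $\eta/\rho\le\Lambda\eta$ on $I'$. By induction we obtain a separating field $z$ with squared norms $O(\Lambda^4)$ and

$$E_{I'}(z)=O(\epsilon^{-\delta}\Lambda\eta+\Lambda^{1-r}).$$

The field $f=(x,\phi z)$ is separating, because $\phi=1$ wherever $\psi(x)<1$. On an edge with $\phi(u)\ge\phi(u')$ we have

$$\phi(u)z(u)-s\phi(u')z(u')=(\phi(u)-\phi(u'))z(u)+\phi(u')(z(u)-sz(u')),$$

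and the other case is symmetric. Consequently,

$$E_0(f)\le O(\Lambda^4)E_0(x)+2\rho E_{I'}(z)=O(\epsilon^{-\delta}\eta+\Lambda^{-r}).$$

Apply Lemma 2.5 to $f$ at level 0, obtaining $g$ and $B$, and output $(2g,\ \mathbf 1_B\,o)$. This field is separating and has squared norms $O(\Lambda^4)$. Its energy is $O(E_I(g)+w(B))=O(E_0(f))$. Each stage of the induction composes a constant number of maps with outputs of length polynomial in $n/\epsilon$, so the space bound holds. ■

## 4 Quality of the Guarantee

Relative to the relaxation, the exponent $\frac12$ cannot be increased. On a cycle of odd length $t$, the relaxation has value $1-\sin^2\frac{\pi}{2t}$, while every cut misses a fraction at least $1/t$.

Relative to the best cut, the exponent is also optimal among bounds that depend only on $\epsilon$, assuming the Unique Games Conjecture and $P\ne NP$. Under that conjecture, for each fixed small $\epsilon$ it is NP-hard to guarantee any fixed loss below $\frac1\pi\arccos(1-2\epsilon)\sim\frac2\pi\sqrt\epsilon$ [14, 15]. A proof of the conjecture appears in the recent preprint [17]. None of our theorems depends on it.

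## 5 Generalizations

### 5.1 MAX RES CUT

In this variant from [10], some pairs of vertices are required to lie on the same side of the cut, and others on opposite sides. Assume that the requirements are consistent. Using [21], we find the components that they form and the sign of each vertex relative to the least vertex of its component. Contracting the components gives a signed instance whose assignments are exactly the feasible cuts. Corollary 1.2 therefore applies, with $\epsilon$ proportional to the weight missed by the best feasible cut.

### 5.2 Unique games

In a unique game with $q\ge2$ labels, each edge $e=(i,j)$ carries a permutation $\pi_e$ of $[q]$. A labeling $\sigma$ violates $e$ if $\sigma(i)\ne\pi_e(\sigma(j))$.

**Theorem 5.1** Fix $q$. The conclusions of Theorem 1.1 and Corollary 1.2 hold for unique games with $q$ labels in which some labeling violates weight at most $\epsilon$. The implied constants depend on $q$.

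**Proof:** A field now assigns to each vertex a matrix $x_i$ with rows $x_{i1},\ldots,x_{iq}$, and $|\cdot|$ is the Frobenius norm. The sign $s_e$ becomes the permutation matrix of $\pi_e$, inverted when the edge is reversed. A witness is the field $v_i=\mathbf e_{\sigma(i)}$ of standard basis vectors given by a labeling. Its energy is the weight that the labeling violates. Define

$$\omega_a(x_i)=\frac1{\sqrt2}\min_{b\ne a}|x_{ia}-x_{ib}|,\qquad\psi(x_i)=\max_a\omega_a(x_i).$$

Each $\omega_a$ is 1-Lipschitz, and $\psi$ is invariant under permuting rows. So $\psi$ has the properties listed in Section 1, with $o$ the identity matrix. Sections 2.1, 2.2 and 3.3 use only these properties, the orthogonality of the signs, and $|v_i|=1$. Three points need attention.

*The iteration.* The matrix $S$ now has order $N=q|\Omega_0|$. In (2), let $y_t(u)=y_{t-1}(u)+F_t(u)F_t(u)^{\top}$. Let $D_t$ be block diagonal, with $q\times q$ blocks $D_t(u)=(I+y_t(u))^{-1}$. These matrices still decrease in the semidefinite order. The function $X\mapsto\operatorname{tr}X^{-1}$ is convex on positive definite matrices, so

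$$|Y_t(u)|^2=\operatorname{tr}\big(D_t(u)(y_t(u)-y_{t-1}(u))D_t(u)\big)\le\operatorname{tr}D_{t-1}(u)-\operatorname{tr}D_t(u).$$

Thus (3) holds with $q$ in place of 1, and $|Y_0(u)|^2=q$. The proof of Lemma 3.2 gives the first two bounds as before, and also $p\le81/\Lambda$.

Now $p$ is the average of the entries $D(u)_{aa}$, where $a$ is the label of the witness at $u$. For $b\ne a$, Cauchy–Schwarz gives

$$1=\big(\mathbf e_a^{\top}(\mathbf e_a-\mathbf e_b)\big)^2\le D(u)_{aa}\,\big(2+|x(u)_a-x(u)_b|^2\big).$$

If $\psi(x(u))<2$, the last factor is less than 10 for some $b$, so $D(u)_{aa}>\frac1{10}$. This proves Lemma 3.2. Lemma 3.4 still holds, since Cramer's rule inverts a block by a formula of constant size.

*The rounding.* Choose $r_1,\ldots,r_{t_0}$ and $\tau$ as in Section 2.3, and write $\psi_i=\psi(x_i)$. Vertex $i$ starts with the non-empty set of candidates $\{a:\omega_a(x_i)\ge(1-\tau)\psi_i\}$. At time $t$ it simultaneously deletes every candidate $a$ for which some candidate $b$ satisfies

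$$r_t\cdot(x_{ib}-x_{ia})\ge\tau\psi_i/2. \tag{4}$$

A candidate with the largest projection survives. At the end, the vertex takes its least remaining candidate.

Two labels whose values of $\omega$ are at least $\psi_i/2$ have rows at distance at least $\psi_i/\sqrt2$. Call such a pair *split* at time $t$ if $|r_t\cdot(x_{ia}-x_{ib})|\ge\frac12|x_{ia}-x_{ib}|$. At most one label of a split pair survives. Let $\mathcal N_t$ be the event that some such pair has not been split by time $t$. This event does not involve $\tau$, and $\Pr[\mathcal N_t]\le q^2(7/8)^{t-1}$. If it fails, $i$ has a single candidate after time $t$.

Fix an edge, and rename the labels at $j$ so that its permutation is the identity. Put $z=(x_i-x_j)/\psi_i$. The ratios $\omega_a/\psi$ at the two ends differ by at most $2|z|$. So the initial candidate sets differ with probability $O(|z|+1/L)$.

Suppose that the sets first differ after time $t\ge1$. They then had at least two elements, so $\mathcal N_{t-1}$ holds. Also, for some $a$ and $b$, test (4) has different outcomes at $i$ and $j$. Since $|\psi_i-\psi_j|\le|z|\psi_i$, this confines $\tau$ to an interval of length $O(|r_t\cdot(z_b-z_a)|+|z|)$ that is determined by $r_t$, $a$ and $b$.

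If the sets never differ and $\mathcal N_{t_0}$ fails, the edge is satisfied. Summing over $t$, $a$ and $b$ as in Section 2.3 shows that it is violated with probability $O(|z|+1/L)$. This proves Lemma 2.2.

*Very small $\epsilon$.* The promised labeling satisfies every edge of weight greater than $\epsilon$. A satisfiable unique game is solved by applying [21] to the graph on pairs (vertex, label). In each component of the game, give the least vertex the least label whose component in that graph contains no two labels of one vertex, and propagate. The proof of Corollary 1.2 then goes through. ■

## 6 Concluding Remarks

The main question left open is whether $O(\log n)$ space gives loss $O(\sqrt\epsilon)$ for every $\epsilon$. The remaining range is $n^{-6}<\epsilon<n^{-1/\log\log n}$. In our proof the only obstacle is the factor $1-\lambda$ lost at each level in Lemma 2.4. A similar accumulation of errors causes the factor $\log\log n$ in [16].

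It would also be interesting to recover the constant $2/\pi$, and the dependence $\sqrt{\log q}$ of [7]. Finally, polynomial time permits loss $O(\epsilon\sqrt{\log n})$ for MAX CUT [1], which is smaller than $\sqrt\epsilon$ when $\epsilon\ll1/\log n$. We do not know whether loss $\epsilon\cdot n^{o(1)}$ is possible in logarithmic space.
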